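# Linear Thompson Sampling Tolerates Exactly Two Non-Convex Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abeille and Lazaric proved a regret bound of order $\widetilde O(d^{3/2}\sqrt T)$ for linear Thompson sampling (TS). They noted that their argument extends to nonlinear objectives with linear observations when the optimal value is convex in the unknown parameter. We determine how far convexity can be relaxed. If it fails in $k$ directions and the objective is Lipschitz, the worst-case regret of Gaussian TS is $T^{\max\{1/2,\,1-1/k\}}$ up to logarithms. For smooth objectives it is $T^{\max\{1/2,\,1-2/k\}}$. The original bound therefore survives exactly two non-convex directions, or four in the smooth case, even when no sample is ever optimistic. No other sampling distribution improves these exponents. Nor is the loss a start-up cost: for every $\varepsilon>0$ we construct one finite-dimensional problem on which a single run of TS stays within $\varepsilon$ of the worst-case exponent at all large times.

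## 1 Introduction

Thompson sampling (TS) explores by drawing a plausible parameter and acting optimally for it. It only needs a solver for the problem with known parameter, so it can be run on many objectives other than linear ones. Its frequentist guarantees cover far fewer.

Abeille and Lazaric (2017a) traced the success of linear TS to the convexity of the optimal value $J(\theta)$. Convexity places a half-space inside the set of *optimistic* parameters, those with $J(\theta)\ge J(\theta^\star)$. A wide enough perturbation lands in this set with constant probability, and these rounds pay for all the others. Their Section 6 carries the argument to regularized problems and proposes it for general objectives that are convex in $\theta$. We ask where this extension stops.

**Related literature.** The $\widetilde O(d^{3/2}\sqrt T)$ bound for linear rewards is due to Agrawal and Goyal (2013). Later work has concentrated on the power of $d$. Oversampling cannot in general be removed (Hamidi and Bayati, 2020), it is unnecessary on smooth and strongly convex arm sets (Abeille et al., 2025), and a staged variant of TS attains $O(d\sqrt T)$ (Gopalan, 2026). The last two analyses do without a constant probability of optimism, but they use the convexity of $J$.

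The closest techniques to ours are Poincaré inequalities. Abeille and Lazaric (2017b) use one in place of convexity in scalar linear-quadratic control. Perneczky et al. (2026) use the Gaussian one to bound $J(\theta^\star)-J(\widetilde\theta_t)$ through the mean squared width of the chosen arm. Both arguments need a constant probability of optimism.

Known nonlinear functions of vector observations appear in Bayesian optimization (Astudillo and Frazier, 2019) and in combinatorial semi-bandits. For semi-bandits with Lipschitz rewards, Wang and Chen (2018) and Perrault et al. (2020) give gap-dependent bounds for TS. The latter bound contains a term of order $\Delta^{-4m-2}$, where $\Delta$ is the gap and $m$ is the size of an optimal arm. The closest lower bound is that of Zhang and Combes (2021). They show that Bernoulli TS with uniform priors has nearly linear minimax regret in high dimension, because it can wait very long for its first pull of the best arm. Their result concerns one sampler, and the hard instance changes with the horizon. To our knowledge, neither a matching upper bound nor a fixed problem on which the loss persists was known.

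**Contributions.** Let $k$ be the number of directions in which convexity fails (Def. 1). Put $\alpha=1$ for Lipschitz objectives and $\alpha=2$ for smooth ones.

**1)** Gaussian TS keeps its $\widetilde O(d^{3/2}\sqrt T)$ regret for $k\le2\alpha$, although its probability of optimism may be zero. In particular, with scalar observations convexity can be dropped altogether. For larger $k$ the bound gains a term $\widetilde O((kd)^{\alpha/2}T^{1-\alpha/k})$ (Thm. 1).

**2)** This term is tight for Gaussian TS, and its exponent cannot be improved by any other way of choosing the parameter handed to the solver (Thm. 2). The proof is a short adaptation of the waiting-time mechanism of Zhang and Combes.

**3)** The delay can recur forever in a fixed dimension. We construct one problem on which, with high probability, the regret is of order at least $T^{1-\alpha/k-\varepsilon}$ for all large $T$ simultaneously (Thm. 3). An optimistic algorithm has regret $\widetilde O(d\sqrt T)$ on the same problem.

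## 2 Preliminaries

**The setting.** Each arm $x\in\mathcal X$ has a known matrix $A_x\in\mathbb R^{m\times d}$ and a known *link* $g_x:\mathbb R^m\to\mathbb R$. Pulling $x_t$ reveals $y_t=A_{x_t}\theta^\star+\xi_t$, where $\theta^\star\in\mathbb R^d$ is fixed and unknown. Define
$$f(x,\theta)=g_x(A_x\theta),\qquad J(\theta)=\max_{x\in\mathcal X}f(x,\theta),\qquad R(T)=\sum_{t=1}^T\big(J(\theta^\star)-f(x_t,\theta^\star)\big),$$
and let $x^\star(\theta)$ be a measurable choice of maximizer. The regularized problem of Abeille and Lazaric is the case $A_x=x^\top$, $g_x(u)=u+\mu c(x)$.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_V^2=u^\top Vu$. The history before round $t$ is $\mathcal F_t$.

**Assumption 1 (Arms).** $\mathcal X$ is a compact metric space, the maps $x\mapsto A_x$ and $(x,u)\mapsto g_x(u)$ are continuous, and $\|A_x\|\le1$.

**Assumption 2 (Links).** Every $g_x$ is 1-Lipschitz. In the *smooth case* ($\alpha=2$), every $\nabla g_x$ is also 1-Lipschitz. Otherwise $\alpha=1$.

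**Assumption 3 (Parameter and noise).** $\|\theta^\star\|\le S$ for a known $S>0$. Each coordinate of $\xi_t$ is centered and $R$-subgaussian given $\mathcal F_t$, the learner's choices in round $t$, and the preceding coordinates.

Assumption 2 says that the value of an arm depends only on what the arm observes. It provides the two ingredients other than convexity that Abeille and Lazaric ask for: a relation between the slope of $J$ and the chosen arm, and a small on-policy error.

**Technical tools.** Fix $\lambda\ge1$ and $\delta\in(0,1)$, and let
$$V_t=\lambda I+\sum_{s<t}A_{x_s}^\top A_{x_s},\qquad \widehat\theta_t=V_t^{-1}\sum_{s<t}A_{x_s}^\top y_s,$$
$$\beta_t=R\sqrt{d\log(1+t/\lambda)+2\log(4/\delta)}+\sqrt\lambda\,S .$$

**Proposition 1** (Abbasi-Yadkori et al., 2011, Thm. 2). *With probability at least $1-\delta/4$, the event $C_t=\{\|\widehat\theta_t-\theta^\star\|_{V_t}\le\beta_t\}$ holds for all $t\ge1$.*

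Here their theorem is applied to the rows of $A_{x_t}$ one at a time, together with $V_t\preceq(\lambda+t)I$. We also need the usual determinant argument, restricted to a subspace. The proof is in App. A.

**Lemma 1.** *Let $Y\subseteq\mathbb R^d$ be a subspace, and let $\Pi_t$ be the orthogonal projection onto $V_t^{-1/2}Y$. Every sequence of arms satisfies*
$$\sum_{t=1}^T\|A_{x_t}V_t^{-1/2}\Pi_t\|^2\le2\dim(Y)\log(1+T).$$

Maximizing the upper confidence bound $f(x,\widehat\theta_t)+\beta_t\|A_xV_t^{-1/2}\|$ loses at most $2\beta_t\|A_{x_t}V_t^{-1/2}\|$ on $C_t$. By Lemma 1 with $Y=\mathbb R^d$, every problem considered here can thus be learned with regret $\widetilde O(d\sqrt T)$.

We use two Gaussian facts. First, a $\beta$-Lipschitz function of a standard Gaussian vector is $\beta$-subgaussian around its mean (Boucheron et al., 2013, Thm. 5.5). Second, let $X\sim\mathcal N(\mu,\sigma^2I_k)$, and let $\kappa_k\le\min\{1,(e/k)^{k/2}\}$ be $(2\pi)^{-k/2}$ times the volume of the unit ball. Bounding the density gives
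$$\mathbb P(\|X\|\le\rho)\le\kappa_k(\rho/\sigma)^k,\tag{1}$$
$$\mathbb P(\|X\|\le\rho)\ge e^{-2}\kappa_k\min\{1,\rho/\sigma\}^k\quad\text{if }\|\mu\|\le\sigma.\tag{2}$$

## 3 Linear Thompson Sampling without Convexity

In round $t$, *Gaussian TS* draws a fresh $\eta_t\sim\mathcal N(0,I_d)$ and sets
$$\widetilde\theta_t=\widehat\theta_t+\beta_tV_t^{-1/2}\eta_t,\qquad x_t=x^\star(\widetilde\theta_t).$$
This is the Gaussian instance of the algorithm of Abeille and Lazaric. They use confidence level $\delta/(4T)$ in $\beta_t$. We use $\delta/4$ so that one run serves all horizons. Theorems 1 and 2 hold for either choice.

Put $\gamma_t=\beta_t\big(1+\sqrt d+\sqrt{2\log(8t^2/\delta)}\big)$. By Prop. 1 and Gaussian concentration, the event
$$E=\big\{\text{for all }t\ge1:\ C_t\text{ holds and }\|\widetilde\theta_t-\theta^\star\|_{V_t}\le\gamma_t\big\}$$
has probability at least $1-\delta/2$.

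**Definition 1.** The *convexity defect* of a problem is the least $k$ for which there are a subspace $W$ of codimension $k$ and a vector $v$ such that
$$J(\theta^\star+w)\ge J(\theta^\star)+v^\top w\qquad\text{for all }w\in W.\tag{3}$$

The defect is zero when $J$ is convex. It never exceeds the rank of the matrix of an optimal arm, since we may take $W$ to be its kernel and $v=0$. For example, steering $k$ linear responses to a target $u_0$, with $f(x,\theta)=-\|A_x\theta-u_0\|$, has defect at most $k$. TS does not need to know $k$.

In our constructions, $J$ attains its global maximum exactly on an affine subspace of codimension $k$ through $\theta^\star$. Then (3) forces $v\perp W$ and places $\theta^\star+W$ inside that subspace, so the defect equals $k$. For $k\ge1$, Gaussian TS is almost surely never optimistic on such a problem.

**Definition 2.** A *parameter-based rule with $n$ proposals* submits $n$ parameters in each round. For each it is told $x^\star(\theta)$ and $J(\theta)$, and it then pulls one of the $n$ arms returned. It may be randomized and adaptive, and it may depend on $T$ and on the matrices. It has no other access to the links.

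With $n=1$, this includes TS with any perturbation distribution, estimator and oversampling factor, as well as ensemble sampling and the staged sampler of Gopalan (2026). Larger $n$ includes keeping the most optimistic of several samples.

## 4 Sketch of the proof

This section is informal. We use the decomposition of Abeille and Lazaric,
$$R(T)=\underbrace{\sum_{t\le T}\big(J(\theta^\star)-J(\widetilde\theta_t)\big)}_{R^{\rm TS}(T)}+\underbrace{\sum_{t\le T}\big(f(x_t,\widetilde\theta_t)-f(x_t,\theta^\star)\big)}_{R^{\rm RLS}(T)}.$$
Convexity plays no role in the second sum.

**Bounding $R^{\rm TS}(T)$.** In the coordinates of $\eta_t$, a sample falls within distance $s$ of $\theta^\star+W$ with probability about $s^k$. Suppose the arms chosen at that distance have width $\omega\le1$ in the sense of Lemma 1. Then $J$ drops by at most about $\beta\omega s$ between distances $s/2$ and $s$. The squared widths average about $1/T$ per round, so $\omega^2s^k\lesssim1/T$. The drop at scale $s$ is therefore at most about
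$$\beta\,s\min\{1,(Ts^k)^{-1/2}\}.$$
For $k\le2$ this never exceeds $\beta/\sqrt T$. For $k\ge3$ it peaks at $s=T^{-1/k}$. With smooth links, first-order terms cancel at small scales. The drop becomes $(\beta\omega s)^2$, and the threshold moves to four.

The first threshold is familiar from potential theory. A Poincaré inequality holds for functions vanishing on a set of positive capacity, even one of measure zero, and codimension two is the borderline case (Maz'ya, 2011). We prove the form we need directly.

**Making the delay recur.** An arm whose value has a peak of radius $\rho$ takes about $\rho^{-k}$ rounds to discover. We arrange a sequence of such arms, each better and narrower than the previous one. The obstacle is that the dimension is finite, so time spent on old arms reveals the means of new ones. To limit this effect, the arms evaluate an unknown polynomial of degree $L$ at distinct points. The latest $L$ arms leave its value at every new point undetermined, and all older arms together account for only a tiny power of the elapsed time.

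## 5 Formal Proof

Let $q=\min\{1/2,\alpha/k\}$, with $q=1/2$ if $k=0$. Let $\Lambda=4(k+1)\log(1+T)+2\log(4/\delta)$.

**Theorem 1.** *Under Assumptions 1–3, on a problem of defect $k$ and for any $T$, Gaussian TS satisfies with probability at least $1-\delta$*
$$R(T)\le\gamma_T\sqrt{2dT\log(1+T)}+\beta_T\sqrt{2T\log(4/\delta)}+K_\alpha(6\Lambda)^q\,T^{1-q},$$
*where $K_1=3\sqrt{k+5}\,\beta_T\log(eT)$ and $K_2=2\sqrt{k+5}\,\beta_T+k\beta_T^2$.*

The lower bounds use $R=S=1$, standard Gaussian noise, observations in $\mathbb R^k$, and concave links satisfying Assumption 2.

**Theorem 2.** *Let $d\ge k\ge1$, $\alpha\in\{1,2\}$ and $T\ge1$. For every parameter-based rule with $n$ proposals, there is a two-armed problem of defect $k$ on which, with probability at least $1/2$,*
$$R(T)\ge\tfrac1\alpha\,T\,(2nT)^{-\alpha/k}.$$
*For Gaussian TS the right side can be replaced by $T\rho^\alpha/\alpha$, where $\rho=\min\{1,\beta_1\sqrt{k/(e\lambda)}\,(2T)^{-1/k}\}$.*

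**Theorem 3.** *Let $k\ge3$, $\alpha\in\{1,2\}$ and $\varepsilon>0$, and fix $\lambda$ and $\delta$. There are a finite $d$, a problem of defect $k$, and a time $T_0$ such that Gaussian TS satisfies*
$$\mathbb P\Big(R(T)\ge\tfrac12\,T^{1-\alpha/k-\varepsilon}\ \text{ for all }T>T_0\Big)\ge1-\delta .$$

Ordinary two-armed bandits have defect zero and minimax regret of order $\sqrt T$. Hence, on problems of defect at most $k$, the optimal exponent for parameter-based rules with polylogarithmically many proposals is $\max\{1/2,1-\alpha/k\}$. Since $\beta_1$ is of order $\sqrt d$, for $k>2\alpha$ and large $T$ Thm. 2 also matches the factor $(kd)^{\alpha/2}$ in Thm. 1.

### 5.1 Proof of Theorem 1

Take $W$ and $v$ from Def. 1. Let $Y=W^\perp+\mathbb Rv$, so that $\dim Y\le k+1$, and let $\Pi_t$ be as in Lemma 1. Set
$$\iota_t=\mathbb E\big[\|A_{x_t}V_t^{-1/2}\Pi_t\|^2\,\big|\,\mathcal F_t\big],\qquad w_t(s)=\min\{1,6\iota_ts^{-k}\},$$
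and $D_t=J(\theta^\star)-\mathbb E[J(\widetilde\theta_t)\mid\mathcal F_t]$. The following lemma replaces the lower bound on the probability of optimism.

**Lemma 2.** *On $C_t$,*
$$D_t\le\beta_t\sqrt{k+5}\int_0^1\sqrt{w_t(s)}\,ds.\tag{4}$$
*In the smooth case, on $C_t$ we also have*
$$D_t\le\beta_t\sqrt{k+5}\int_{1/2}^1\sqrt{w_t(s)}\,ds+k\beta_t^2\int_0^{1/2}s\,w_t(s)\,ds.\tag{5}$$

*Proof.* Condition on $\mathcal F_t$ and drop the index $t$.

**Step 1 (Slope of $J$ and chosen arms).** For $y\in\mathbb R^d$ define
$$\theta(y)=\widehat\theta+\beta V^{-1/2}y,\quad F(y)=J(\theta(y)),\quad M(y)=A_{x^\star(\theta(y))}V^{-1/2},\quad\omega(y)=\|M(y)\Pi\|.$$
Then $\|M(y)\|\le1$ and $\iota=\mathbb E\,\omega(\eta)^2$. Bounding $F(y\pm h)$ below by the value of the arm that is optimal at $y$ gives
$$F(y+h)\ge F(y)-\beta\|M(y)h\|,\tag{6}$$
and, in the smooth case,
$$F(y+h)+F(y-h)\ge2F(y)-\beta^2\|M(y)h\|^2.\tag{7}$$
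In particular, $F$ is $\beta$-Lipschitz.

**Step 2 (A path from $\theta^\star+W$ to the sample).** Let $P$ be the orthogonal projection onto $V^{-1/2}W^\perp$. It has rank $k$, and $Q=\Pi-P$ is an orthogonal projection of rank at most one. Put $y^\star=V^{1/2}(\theta^\star-\widehat\theta)/\beta$ and $z=\Pi y^\star$. On $C_t$ we have $\|z\|\le1$. For $s\in[0,1]$, let $b_s=\max\{s,1/2\}$ and
$$\zeta_s=2(1-b_s)z+sP\eta+b_sQ\eta+(I-\Pi)\eta .$$
The path ends at $\zeta_1=\eta$. At its start,
$$\zeta_0-y^\star=\tfrac12Q\eta+(I-\Pi)(\eta-y^\star).$$
This vector is annihilated by $P$, so $\theta(\zeta_0)-\theta^\star\in W$. Its mean is annihilated by $\Pi$, so $\mathbb E\,v^\top(\theta(\zeta_0)-\theta^\star)=0$. By (3),
$$\mathbb EF(\zeta_0)\ge J(\theta^\star).\tag{8}$$

For $s>0$, the density of the law of $\zeta_s$ with respect to $\mathcal N(0,I_d)$, evaluated at $\zeta_s$, is
$$s^{-k}\,b_s^{-\operatorname{rank}Q}\exp\Big(\tfrac12\|\Pi\zeta_s\|^2-\tfrac12\|\Pi\eta\|^2\Big).$$
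We have $\|\Pi\zeta_s\|\le(1-b_s)\cdot2+b_s\|\Pi\eta\|$. By convexity of the square,
$$\|\Pi\zeta_s\|^2\le4(1-b_s)+b_s\|\Pi\eta\|^2\le2+\|\Pi\eta\|^2.$$
The density is thus at most $2e\,s^{-k}\le6s^{-k}$. Together with $\omega\le1$, this gives
$$\mathbb E\,\omega(\zeta_s)^2\le w(s).\tag{9}$$

**Step 3 (Integration along the path).** The velocity $\dot\zeta_s$ is $P\eta$ for $s<1/2$ and $\Pi\eta-2z$ for $s>1/2$. It lies in the range of $\Pi$, and $\mathbb E\|\dot\zeta_s\|^2\le k+5$.

For fixed $\eta$, the function $s\mapsto F(\zeta_s)$ is Lipschitz. By (6), its derivative is at least $-\beta\omega(\zeta_s)\|\dot\zeta_s\|$ almost everywhere. Cauchy–Schwarz and (9) yield, for $a\in[0,1]$,
$$\mathbb EF(\zeta_a)-\mathbb EF(\zeta_1)\le\beta\sqrt{k+5}\int_a^1\sqrt{w(s)}\,ds.\tag{10}$$
Taking $a=0$ and using (8) proves (4).

In the smooth case, let $0<s<s'\le1/2$. Then $\zeta_{s'}$ has the law of $\zeta_s+h$, where $h=\sqrt{s'^2-s^2}\,P\eta'$ and $\eta'$ is an independent standard Gaussian vector. By (7), (9) and the symmetry of $h$,
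$$\mathbb EF(\zeta_{s'})\ge\mathbb EF(\zeta_s)-\tfrac12k\beta^2(s'^2-s^2)\,w(s).$$
So the Lipschitz function $s\mapsto\mathbb EF(\zeta_s)$ has derivative at least $-k\beta^2s\,w(s)$ almost everywhere on $(0,1/2)$. Integrating, and using (8) and (10) with $a=1/2$, proves (5). ∎

**Final bound.** On $E$, Assumption 2 and Lemma 1 applied to $\mathbb R^d$ give
$$R^{\rm RLS}(T)\le\gamma_T\sum_{t\le T}\|A_{x_t}V_t^{-1/2}\|\le\gamma_T\sqrt{2dT\log(1+T)}.$$
Given $\mathcal F_t$, the variable $J(\widetilde\theta_t)$ is a $\beta_T$-Lipschitz function of $\eta_t$. Hence, with probability at least $1-\delta/4$,
$$R^{\rm TS}(T)\le\sum_{t\le T}D_t+\beta_T\sqrt{2T\log(4/\delta)}.$$

Let $X_t=\|A_{x_t}V_t^{-1/2}\Pi_t\|^2\in[0,1]$. Since $e^{-X_t}\le1-X_t/2$, the process $\exp\sum_{s\le t}(\iota_s/2-X_s)$ is a supermartingale. By Markov's inequality and Lemma 1, with probability at least $1-\delta/4$,
$$\sum_{t\le T}\iota_t\le2\sum_{t\le T}X_t+2\log(4/\delta)\le\Lambda.$$

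The right sides of (4) and (5) are concave and nondecreasing in $\iota_t$. By Jensen's inequality, $\sum_tD_t$ is at most $T$ times the same expressions with $\beta_T$ in place of $\beta_t$ and $\min\{1,\nu s^{-k}\}$ in place of $w_t(s)$, where $\nu=\min\{1,6\Lambda/T\}$. The integrals in App. B give $\sum_tD_t\le K_\alpha T\nu^q$. A union bound completes the proof. ∎

### 5.2 Proof of Theorem 2

For $r\ge0$, let $\psi(r)=r$ if $\alpha=1$. If $\alpha=2$, let $\psi(r)=r^2/2$ for $r\le1$ and $\psi(r)=r-1/2$ for $r>1$. In both cases $\psi$ is strictly increasing and equals $r^\alpha/\alpha$ on $[0,1]$.

For a closed ball or a point $B$, the function $u\mapsto\psi(\operatorname{dist}(u,B))$ is convex and 1-Lipschitz. When $\alpha=2$, its gradient is the projection of $u-\operatorname{proj}_Bu$ onto the unit ball, and is therefore 1-Lipschitz. Its negative is thus an admissible concave link.

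For $z$ in the unit ball of $\mathbb R^k$ and $\rho\in(0,1]$, consider the two arms
$$A_0=0,\quad g_0\equiv-\psi(\rho),\qquad A_1=(I_k\ \ 0),\quad g_1(u)=-\psi(\|u-z\|),\tag{11}$$
with $\theta^\star=(z,0)$. The defect is $k$. Arm 0 has gap $\rho^\alpha/\alpha$, and it is the unique maximizer whenever $\|A_1\theta-z\|>\rho$.

Take $\rho=(2nT)^{-1/k}$ and draw $z$ uniformly from the unit ball. Consider the auxiliary run in which every proposal is answered by arm 0 with value $-\psi(\rho)$, and every observation is pure noise. Its $nT$ proposals are independent of $z$. The probability that one of them satisfies $\|A_1\theta-z\|\le\rho$ is at most $nT\rho^k=1/2$. If none does, the real run coincides with the auxiliary one and has regret $T\rho^\alpha/\alpha$. By averaging, this has probability at least $1/2$ for some fixed $z$.

For Gaussian TS, take $z=0$. Until arm 1 is pulled, $A_1\widetilde\theta_t\sim\mathcal N(0,\beta_t^2I_k/\lambda)$. With the stated $\rho$, inequality (1) bounds the probability of a first pull by $1/(2T)$ in each round. ∎

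### 5.3 Proof of Theorem 3

**The problem.** Choose $c>1$ with $\alpha(c^5-1)/k\le\varepsilon$. Then choose an integer $L\ge2$ with $c^{2-2L}\le(c-1)/k$. Let $d=k(L+1)$ and $\theta^\star=0$. For a large $t_1\ge e$, to be fixed at the end, define
$$t_0=0,\qquad t_{j+1}=t_j^{c^2},\qquad\rho_j=t_j^{-1/(ck)}\qquad(j\ge1),$$
and set $\rho_0=1$ and $\rho_\infty=0$.

The arm set is $\{0,1,2,\dots,\infty\}$, the one-point compactification of $\mathbb N$. Let $a(\phi)=\frac12(1,\phi,\dots,\phi^L)^\top$. Put $a_0=0$, $a_i=a(2^{-i})$ for $1\le i<\infty$, and $a_\infty=a(0)$. The arms are
$$A_i=a_i^\top\otimes I_k,\qquad g_i(u)=-\psi(\rho_{i+2})-\psi\big((\|u\|-\rho_i)_+\big).$$
We have $\|A_i\|\le1$, and $\|A_i-A_\infty\|\le2^{-i}$ for $i\ge1$. Also $g_i\to g_\infty$ uniformly, so Assumptions 1–3 hold.

Arm $i$ has gap $\psi(\rho_{i+2})$, and it attains its maximal value exactly when $\|A_i\theta\|\le\rho_i$. Moreover $J\le0$, with equality exactly on $\ker A_\infty$, so the defect is $k$.

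The design matrix has the form $V_t=\Gamma_t\otimes I_k$, where $\Gamma_t=\lambda I+\sum_{s<t}a_{x_s}a_{x_s}^\top$. Thus, given $\mathcal F_t$,
$$A_i\widetilde\theta_t\sim\mathcal N(A_i\widehat\theta_t,\ \sigma_{i,t}^2I_k),\qquad\sigma_{i,t}=\beta_t\|a_i\|_{\Gamma_t^{-1}}.$$
On $C_t$ we have $\|A_i\widehat\theta_t\|\le\sigma_{i,t}$.

**Phases.** Phase $j\ge1$ consists of the rounds in $(t_{j-1},t_j]$. For large $t_1$ it has at least $t_j/2$ rounds. Call it *regular* if only arms $j-1$ and $j$ are pulled in it, and arm $j$ is pulled at least
$$n_j=\big\lceil(\gamma_{t_{j+1}}/\rho_j)^2\big\rceil$$
times. Let $H_j$ be the event that phases $1,\dots,j$ are regular, with $H_0$ the sure event. For $t$ in phase $j$, let $G_t\in\mathcal F_t$ be the event that $H_{j-1}$ holds and only arms $j-1$ and $j$ have been pulled so far in this phase.

We bound $\mathbb P\big((E\cap H_{j-1})\setminus H_j\big)$. The symbol $\lesssim$ hides a factor $C(\log t_j)^C$, where $C$ depends on neither $j$ nor $t_1$. We have $\gamma_{t_{j+1}}\lesssim1$. We also have $2^j\lesssim1$, because $\log t_j\ge c^{2(j-1)}$.

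**Step 1 (Later arms remain uncertain).** Let $u\in\mathbb R^{L+1}$ be the coefficient vector of the polynomial
$$\prod_{l=\max\{1,\,j-L+1\}}^{j}(\phi-2^{-l}).$$
Then $\|u\|\le2^L$, and $u^\top a_l=0$ for $l=0$ and for every index $l$ in the product. For $j<i\le\infty$, each factor has modulus at least $2^{-j-1}$ at $\phi=2^{-i}$. Hence $|u^\top a_i|\ge2^{-(j+1)L-1}$.

On $G_t$, only the arms $1,\dots,j-L$ contribute to $\sum_{s<t}(u^\top a_{x_s})^2$. If there are any such arms, all their pulls took place by time $t_{j-L+1}=t_j^{c^{2-2L}}\le t_j^{(c-1)/k}$. Therefore
$$u^\top\Gamma_tu\le4^L\big(\lambda+t_j^{(c-1)/k}\big).$$
Cauchy–Schwarz and $\beta_t\ge1$ give $\sigma_{i,t}\ge|u^\top a_i|/\|u\|_{\Gamma_t}$. So, on $G_t$,
$$\sigma_{i,t}^{-k}\lesssim t_j^{(c-1)/2}\qquad\text{for all }j<i\le\infty.\tag{12}$$

**Step 2 (No other arm is pulled).** Work on $E\cap H_{j-1}$, and let $t$ be in phase $j$. If $j\ge2$, then $V_t\succeq n_{j-1}A_{j-1}^\top A_{j-1}$, so
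$$\|A_{j-1}\widetilde\theta_t\|\le\gamma_{t_j}/\sqrt{n_{j-1}}\le\rho_{j-1}.$$
For $j=1$ the left side is zero. In both cases arm $j-1$ has sampled value $-\psi(\rho_{j+1})$, which exceeds the maximal value of every earlier arm. An arm $i>j$ can match this value only if
$$\|A_i\widetilde\theta_t\|\le\rho_i+\rho_{j+1}\le2\rho_{j+1}.$$

Put $i_j=\lceil\log_2(\gamma_{t_j}/\rho_{j+1})\rceil$, so that $i_j\lesssim1$. Since $\|\widetilde\theta_t\|\le\gamma_{t_j}$, every $i>i_j$ satisfies $\|(A_i-A_\infty)\widetilde\theta_t\|\le\rho_{j+1}$. Suppose that $t$ is the first round of the phase in which an arm other than $j-1$ and $j$ is pulled. Then $G_t$ holds and
$$\|A_i\widetilde\theta_t\|\le3\rho_{j+1}\quad\text{for some }i\in\{j+1,\dots,i_j\}\cup\{\infty\}.$$
Now $\rho_{j+1}^k=t_j^{-c}$. By (1), (12) and a union bound over $t$ and $i$, the probability that $E\cap H_{j-1}$ holds and such a round exists is
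$$\lesssim t_j\cdot t_j^{-c}\cdot t_j^{(c-1)/2}=t_j^{-(c-1)/2}.$$

**Step 3 (Arm $j$ is learned in time).** For $0\le n<n_j$, let $\tau_n$ count the rounds $t$ of phase $j$ in which $G_t\cap C_t$ holds and arm $j$ has exactly $n$ earlier pulls. In such a round $\Gamma_t\succeq(n+1)a_ja_j^\top$, so $\sigma_{j,t}\le\beta_{t_j}/\sqrt{n+1}$. By (2), the event $\|A_j\widetilde\theta_t\|\le\rho_j$ has conditional probability at least
$$p_n=e^{-2}\kappa_k\min\{1,\rho_j\sqrt{n+1}/\beta_{t_j}\}^k.$$
When this event occurs, TS pulls an arm $i\ge j$, after which no further round is counted by $\tau_n$. Hence $p_n\mathbb E\tau_n\le1$. Since $\sum_{n\ge1}n^{-k/2}<3$ for $k\ge3$,
$$\mathbb E\sum_{n<n_j}\tau_n\le\frac{e^2}{\kappa_k}\Big(n_j+3(\beta_{t_j}/\rho_j)^k\Big)\lesssim\rho_j^{-k}=t_j^{1/c}.$$

Suppose that $E\cap H_{j-1}$ holds and only arms $j-1$ and $j$ are pulled in phase $j$, but the phase is not regular. Then every round of the phase is counted, so $\sum_n\tau_n\ge t_j/2$. By Markov's inequality, this has probability $\lesssim t_j^{1/c-1}$.

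**Final bound.** Steps 2 and 3 show that the probability that $E$ holds and some phase is not regular is at most
$$\sum_{j\ge1}C(\log t_j)^C\Big(t_j^{-(c-1)/2}+t_j^{1/c-1}\Big).$$
This tends to zero as $t_1\to\infty$. Fix $T_0=t_1$ so large that the sum is at most $\delta/2$. Then all phases are regular with probability at least $1-\delta$.

On that event, let $T$ lie in phase $j\ge2$. Every arm pulled up to time $T$ has index at most $j$, and hence gap at least $\rho_{j+2}^\alpha/\alpha$. Since $\rho_{j+2}=t_{j-1}^{-c^5/k}\ge T^{-c^5/k}$,
$$R(T)\ge\tfrac1\alpha\,T^{1-\alpha c^5/k}\ge\tfrac12\,T^{1-\alpha/k-\varepsilon}.\qquad∎$$

## 6 Extensions

**Forced exploration.** A natural remedy, also examined by Zhang and Combes (2021), is to pull every arm $n$ times before starting TS. Our bounds determine how much this helps. The proof is in App. C.

**Proposition 2.** *Fix $d\ge k\ge3$, $K\ge2$, $\lambda$, and $R=S=1$. Consider problems with at most $K$ arms, gaps at most one, and defect at most $k$. Run Gaussian TS after $n$ pulls of each arm, where $1\le n\le T/(2K)$.*

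*(i) With Lipschitz links, the regret is $\widetilde O(n+\sqrt T+n^{1/k-1/2}T^{1-1/k})$ with probability at least $1-\delta$. On some such problem it is $\Omega(n+n^{1/k-1/2}T^{1-1/k})$ with probability at least $3/4$. The best exponent over $n$ is therefore $(2k-2)/(3k-2)$.*

*(ii) With smooth links, $n=\lceil\sqrt T\rceil$ gives regret $\widetilde O(\sqrt T)$ with probability at least $1-\delta$.*

A warm start thus removes the obstruction for smooth links. For Lipschitz links the threshold remains at two, since $(2k-2)/(3k-2)>1/2$ for every $k\ge3$.

**Other perturbation distributions.** The concentration and anti-concentration conditions of Abeille and Lazaric no longer suffice once the defect is one. For $d=1$, the uniform distribution on $[-2,-1]\cup[1,2]$ satisfies both. Run TS with it on problem (11), with $z=0$ and $\rho=1/2$. Until arm 1 is pulled, $|\widetilde\theta_t|\ge\beta_t/\sqrt\lambda\ge1$. Arm 1 is therefore never pulled, and the regret is linear.

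**Changing arm sets.** Lemma 2 concerns a single round. Suppose that the arms and links of round $t$ are $\mathcal F_t$-measurable and have defect at most $k$. Since $\|A_{x_t}V_t^{-1/2}\Pi_t\|\le\|A_{x_t}V_t^{-1/2}\|$, Thm. 1 still holds with $d$ in place of $k+1$ in $\Lambda$.

## 7 Discussion

A constant probability of optimism is more than Gaussian TS needs. It achieves $\widetilde O(\sqrt T)$ regret as soon as the optimistic set contains an affine subspace of codimension two through $\theta^\star$. In codimension three, no parameter-based rule with polylogarithmically many proposals does so on all Lipschitz problems.

For linear bandits, the proof of Thm. 1 gives $R^{\rm TS}(T)\le\widetilde O(\sqrt{dT})$. The factor $d^{3/2}$, which we have not tried to improve, enters the bound only through $R^{\rm RLS}$.

Two questions remain open. Our upper bound is for Gaussian perturbations, and we do not know exactly which other distributions share it. The dimension in Thm. 3 grows as $\varepsilon\to0$, and we do not know the largest exponent that one problem can sustain at all times for given $d$ and $k$.

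## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- M. Abeille, D. Janz, C. Pike-Burke (2025). When and why randomised exploration works (in linear bandits). *ALT*. arXiv:2502.08870.
- M. Abeille, A. Lazaric (2017a). Linear Thompson sampling revisited. *Electronic Journal of Statistics*. arXiv:1611.06534.
- M. Abeille, A. Lazaric (2017b). Thompson sampling for linear-quadratic control problems. *AISTATS*.
- S. Agrawal, N. Goyal (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML*.
- R. Astudillo, P. Frazier (2019). Bayesian optimization of composite functions. *ICML*.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- A. Gopalan (2026). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
- N. Hamidi, M. Bayati (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
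- V. Maz'ya (2011). *Sobolev Spaces*, 2nd edition. Springer.
- T. Perneczky, M. Abeille, D. Janz (2026). Variance-sensitive Thompson sampling for generalised linear bandits, revisited. arXiv:2606.00431.
- P. Perrault, E. Boursier, V. Perchet, M. Valko (2020). Statistical efficiency of Thompson sampling for combinatorial semi-bandits. *NeurIPS*. arXiv:2006.06613.
- S. Wang, W. Chen (2018). Thompson sampling for combinatorial semi-bandits. *ICML*.
- R. Zhang, R. Combes (2021). On the suboptimality of Thompson sampling in high dimensions. *NeurIPS*. arXiv:2102.05502.

## Appendix A. Proof of Lemma 1

We may assume $Y\ne\{0\}$. Let the columns of $B$ be an orthonormal basis of $Y$, and put
$$\Sigma_t=B^\top V_t^{-1}B,\qquad O_t=V_t^{-1/2}B\,\Sigma_t^{-1/2},\qquad M_t=A_{x_t}V_t^{-1/2}.$$
The columns of $O_t$ are an orthonormal basis of $V_t^{-1/2}Y$, so $\|M_tO_t\|=\|M_t\Pi_t\|$. Since $\|M_t\|\le1$ and $1/(1+r)\le1-r/2$ on $[0,1]$,
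$$\Sigma_t^{-1/2}\Sigma_{t+1}\Sigma_t^{-1/2}=O_t^\top(I+M_t^\top M_t)^{-1}O_t\preceq I-\tfrac12(M_tO_t)^\top(M_tO_t).$$
Taking determinants gives $\det\Sigma_{t+1}/\det\Sigma_t\le\exp(-\|M_t\Pi_t\|^2/2)$. Multiply over $t\le T$, and use $\Sigma_1=I/\lambda$, $\Sigma_{T+1}\succeq I/(\lambda+T)$ and $\lambda\ge1$. ∎

## Appendix B. The integrals in Theorem 1

Recall that $1/T\le\nu\le1$, and write $\bar w(s)=\min\{1,\nu s^{-k}\}$.

*Lipschitz case.* For $k\le2$,
$$\int_0^1\sqrt{\bar w(s)}\,ds\le\int_0^1\min\{1,\sqrt\nu/s\}\,ds=\sqrt\nu\,\big(1+\tfrac12\log(1/\nu)\big).$$
For $k\ge3$, splitting at $r=\nu^{1/k}$ bounds the integral by $r+2r/(k-2)\le3\nu^{1/k}$. Both bounds are at most $3\nu^q\log(eT)$, which gives $K_1$.

*Smooth case.* Let $k'=\max\{k,4\}$, so that $q=2/k'$. Using $\min\{1,y\}\le y^{4/k'}$,
$$\int_{1/2}^1\sqrt{\bar w(s)}\,ds\le\tfrac12\min\{1,2^{k'/2}\sqrt\nu\}\le2\nu^q.$$
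Splitting at $r=\nu^{1/k'}$ gives
$$\int_0^{1/2}s\,\bar w(s)\,ds\le\frac{r^2}2+\frac{r^2}{k'-2}\le\nu^q.$$
Together these give $K_2$.

## Appendix C. Proof of Proposition 2

*Upper bounds.* The forced pulls cost at most $Kn$. Afterwards $V_t\succeq nA_x^\top A_x$ for every arm, so $\omega^2\le1/n$ in the proof of Lemma 2. That lemma therefore holds with
$$w_t(s)=n^{-1}\min\{1,6n\iota_ts^{-k}\}.$$
Repeat the final bound of Sect. 5.1 over the remaining rounds. For Lipschitz links, (4) and App. B give
$$\sum_tD_t\le3\beta_T\sqrt{k+5}\;T\,n^{-1/2}(6n\Lambda/T)^{1/k}.$$
For smooth links, (5) gives
$$\sum_tD_t\le\beta_T\sqrt{k+5}\;2^{k/2}\sqrt{6\Lambda T}+k\beta_T^2\,T/n.$$
The other terms are $\widetilde O(\sqrt T)$.

*Lower bound.* Use the arms (11) with $\alpha=1$, $z=0$ and
$$\rho=\big(n/(4T)\big)^{1/k}\big/\sqrt{\lambda+2n}\le1/\sqrt3 .$$
If $\theta^\star$ is the first coordinate vector, then arm 0 is optimal and the defect is zero. The forced pulls of arm 1 then cost $(1-\rho)n\ge0.4\,n$.

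If $\theta^\star=0$, then arm 0 has gap $\rho$. As long as arm 1 has fewer than $2n$ pulls, the conditional covariance of $A_1\widetilde\theta_t$ is $\sigma^2I_k$ with $\sigma^2\ge1/(\lambda+2n)$. By (1), TS then pulls arm 1 with probability at most $n/(4T)$ in each round. By Markov's inequality, with probability at least $3/4$ it is pulled fewer than $2n\le T/2$ times in total. In that case
$$R(T)\ge T\rho/2=\Omega\big(n^{1/k-1/2}T^{1-1/k}\big).$$
The larger of the two lower bounds proves the claim. They balance at $n=T^{(2k-2)/(3k-2)}$. ∎
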